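\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Spectral Clustering and Geodesic Distances:\\ A Phase Diagram for Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the leading eigenvalues and eigenvectors of the geodesic distance matrix of a block model with mean degree $d$, and deduce when spectral clustering of this matrix works. For two blocks, and outside arbitrarily thin ranges of exponents around $d=n^{1/k}$, the answer is as follows. With a fixed kernel and $d\to\infty$, the method passes from chance accuracy to consistency at $d=\exp(\Theta(\sqrt{\log n}))$. For $d=n^\alpha$, $\alpha<1/2$, its embedding reaches the Kesten--Stigum threshold exactly when $\alpha>1/5$ or $1/6<\alpha<2/11$. For bounded $d$ and distances capped at $\kappa\log_dn$, $\kappa<1$, it does so exactly when $\kappa\le2/3$. The proofs rest on an operator norm approximation of graph powers at radii up to nearly $\log_dn$.
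\end{abstract}

\section{Introduction}

Partitioning a graph by the eigenvectors of an associated matrix goes back to Fiedler \cite{Fie}. In block models the right matrix depends on the density. The adjacency matrix and the Laplacians work when degrees are large \cite{RCY,LR}, while bounded degrees call for counts of self-avoiding or non-backtracking walks \cite{Mas,MNS2,BLM}.

Bhattacharyya and Bickel \cite{BB14,BB15} proposed one matrix for all densities, that of geodesic distances. They asserted that the resulting method reaches the detection threshold for bounded degrees and is consistent once the degrees diverge. In this paper we determine how it behaves as the density, the signal strength and the cap on distances vary.

Let $d$ be the mean degree, $\gl$ the second eigenvalue of the model, and $\ell+1$ the typical distance after capping. The blocks produce eigenvalues of order $\gl^\ell$. We show that these compete with a sequence of eigenvalues of order
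\[
d^{\ell-1},\qquad d^{2\ell-2}/n,\qquad d^{3\ell-3}/n^2,\qquad\dots
\]
whose eigenvectors are polynomials in a statistic that is asymptotically independent of the labels. Comparing the two gives the thresholds in the abstract. In particular, the uncapped method is no better than guessing at polylogarithmic degrees, where ordinary spectral clustering is consistent. Its embedding does reach the detection threshold at certain polynomial degrees, and its performance is not monotone in the density.

Section 2 fixes notation and discusses earlier work. Section 3 describes the algorithm, and Section 4 contains the results and their proofs.

\section{Preliminaries}

\subsection{Notation and the Block Model}

Fix $K\ge2$. The vertices $u\in[n]$ receive independent uniform labels $c_u\in[K]$. Given the labels, the edges are independent, with probability $P_{uv}=p/n$ if $c_u=c_v$ and $P_{uv}=q/n$ otherwise. The parameters $p>q$ may depend on $n$. Put
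\[
d=\frac{p+(K-1)q}{K},\qquad \gl=\frac{p-q}K .
\]
Throughout, $\eps\in(0,1/2)$ is fixed and may be arbitrarily small, and we assume
\begin{itemize}
\item[(C1)] $\gl^2\ge(1+\eps)d$ and $\gl\le(1-\eps)d$.
\end{itemize}
The first inequality is the Kesten--Stigum condition. The second says $q\ge\eps d$. Together they give $d,\gl\ge1+\eps$.

We condition on the labels and assume, as holds with high probability, that all blocks have size $(1+O(\eta))n/K$, where $\eta=n^{-1/2}\log n$. Let $A$ be the adjacency matrix. The matrix $P=(P_{uv})$ includes its diagonal. The matrix $\bar A$ equals $A-P$ off the diagonal and is zero on it.

We use the inner product $\ip xy=n^{-1}\sum_ux(u)y(u)$ and write $x\otimes y=xy^T/n$. Products of vectors are taken coordinatewise, and $Y^{\circ j}$ is an entrywise power. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. On block-constant vectors $P$ acts as $q\,\one\otimes\one+\gl I+O(\gl\eta)$. Hence
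\[
P=\sum_{k=1}^K\gl_k\,\phi_k\otimes\phi_k,\qquad \gl_1=d(1+O(\eta)),\qquad \gl_k=\gl(1+O(\eta))\quad(k\ge2),
\]
where the $\phi_k$ are orthonormal, block-constant and bounded, and $\phi_1=\one+O(\eta)$. Also
\begin{equation}\label{Pbounds}
P_{uv}\le\frac{Kd}n,\qquad \sum_vP_{uv}=d(1+O(\eta)),\qquad P^i(u,v)\le \frac{Cd^i}n\quad\text{for }1\le i=O(\log n).
\end{equation}
The constants $c,C>0$ may change from line to line. For random quantities, $o$, $O$ and $\to$ are meant in probability. We write $Y\prec b$, or $Y=O_\prec(b)$, if $\Pr(|Y|\le n^\tau b)\to1$ for every $\tau>0$.

\subsection{Spectral Clustering}

Eigenvalues are ranked by absolute value, as in the proofs of \cite{BB15}. Given orthonormal eigenvectors $\psi_1,\psi_2,\dots$ in this order, spectral clustering applies $K$-means to the points $(\psi_1(u),\dots,\psi_K(u))$. Let $\Pi=\sum_{k\ge2}\phi_k\otimes\phi_k$ be the projection on the block contrasts.

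\begin{definition}
The \emph{overlap} of the first $r$ eigenvectors is $\Omega_r=\sum_{j\le r}\|\Pi\psi_j\|^2$. The \emph{accuracy} of a clustering is the fraction of clustered vertices that it labels correctly, maximized over permutations of the labels. A method is \emph{weakly consistent} if its accuracy tends to $1$, and \emph{at chance} if its accuracy tends to $1/K$.
\end{definition}

\subsection{Asymptotics}

For bounded $d$, the threshold $\gl^2=d$ was predicted by Decelle et al.\ \cite{Dec}. It was established for two blocks by Mossel, Neeman and Sly \cite{MNS1,MNS2} and Massouli\'e \cite{Mas}.

The analysis of the geodesic method in \cite{BB15} relies on a gap of order $\log n$ between distances within blocks and across blocks. However, the two equations given there for these distances both have solutions $(1+o(1))\log_dn$, so there is no such gap. Reittu et al.\ \cite{Rei} found the same common limit and computed the next term heuristically.

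Rigorous results exist for short distances. Take $d$ bounded and $\ell\sim\kappa\log_dn$. The matrix $\one\{\mathrm{dist}=\ell\}$ detects the blocks above the threshold, and its uninformative eigenvalues after the first are at most $d^{\ell/2}n^{o(1)}$. This \emph{weak Ramanujan property} was proved by Stephan and Massouli\'e \cite{SM} for $\kappa<1/12$. Abbe, Boix-Adser\`a, Ralli and Sandon \cite{ABRS} proved it for two blocks and $\kappa<1/4$, and also for the graph power $\one\{\mathrm{dist}\le\ell\}$. We know of no larger range. At these radii neighborhoods are nearly trees and the indicator is nearly a path count. We need radii at which both facts fail.

Several of our tools have antecedents. Centered self-avoiding path counts come from \cite{Mas}. Lemma \ref{trace} adapts the separator bounds for graph matrices \cite{AMP,JPRTX} to shapes of logarithmic size and to bounded degree. The expression $\exp(-cWW')$, with $W,W'$ branching process limits, is known to govern the law of a single distance \cite{EHH}; Theorem \ref{structure} is an operator norm statement of this kind. Lemma \ref{signal} uses the link between Chebyshev polynomials and non-backtracking walks \cite{Sod} and the usual outlier computation for spiked matrices \cite{BGN}. The appearance of successive polynomials of one variable resembles the horseshoe effect \cite{DGH}.

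\section{Algorithm}

Let $D(u,v)$ be the graph distance. The algorithm of \cite{BB15}, with cap $\ell+1$, is as follows.
\begin{enumerate}
\item Find the largest component $\cC$. Let $H$ be the orthogonal projection on the vectors that vanish outside $\cC$ and have sum zero.
\item Put $D_\ell(u,v)=\min\{D(u,v),\ell+1\}$ and form the classical scaling matrix
\[
T=-(2\ell+1)^{-1}HD_\ell^{\circ2}H .
\]
\item Apply $K$-means to the rows, indexed by $\cC$, of the $K$ leading eigenvectors of $T$.
\end{enumerate}
The factor $(2\ell+1)^{-1}$ is only a normalization. In \cite{BB15} the cap is an unspecified multiple of $\log n$. By $K$-means we mean an exact minimizer.

Let $R_t(u,v)=\one\{D(u,v)\le t\}$. Since $H\one=0$,
\begin{equation}\label{layers}
T=\sum_{t=0}^\ell\omega_t\,HR_tH,\qquad \omega_t=\frac{2t+1}{2\ell+1}.
\end{equation}

\section{Theoretical Results}

Let $\ell\ge2$; for $\ell=1$ the method is adjacency spectral clustering. Put
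\[
\mu=\frac{d^\ell}n,\qquad \delta=d^{\ell/2},\qquad \nu_j=n\Big(\frac\mu d\Big)^j=\frac{d^{j(\ell-1)}}{n^{j-1}}.
\]
We use two further conditions.
\begin{itemize}
\item[(C2)] $d^\ell\ge n^\eps$, $\mu\le d^{-\eps}$ and $\mu\to0$.
\item[(C3)] Either $\ell$ is bounded, or $\gl\ge d^{1/2+\eps}$, or $d^\ell=n^{1-o(1)}$.
\end{itemize}
For bounded $d$, (C3) follows from (C1) after decreasing $\eps$.

\begin{theorem}\label{main}
Assume (C1)--(C3). Fix $m\ge0$ such that $\nu_j/\gl^\ell\to\infty$ for $1\le j\le m$.
\begin{itemize}
\item[(a)] For $j\le m$, the $j$th eigenvalue of $T$ has sign $(-1)^{j+1}$ and order $\nu_j$, and $\Omega_m\to0$. If $d\to\infty$, this eigenvalue is $(-1)^{j+1}\nu_j(1+o(1))$, and $\pm\psi_j$ is within $o(1)$ of the $j$th normalized Hermite polynomial of $(\deg(u)-d)/\sqrt d$.
\item[(b)] If $\nu_{m+1}=o(\gl^\ell)$, the next $K-1$ eigenvalues are positive and of order $\gl^\ell$, and each of their eigenvectors satisfies
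\[
\|\Pi\psi_j\|^2=1-d/\gl^2+o(1).
\]
\item[(c)] If $\nu_{m+1}=O(\gl^\ell)$, then $\Omega_{m+K}\ge(K-1)(1-d/\gl^2)-o(1)$.
\end{itemize}
\end{theorem}

Call the embedding \emph{complete} if $\Omega_K\ge(K-1)(1-d/\gl^2)-o(1)$.

\begin{theorem}\label{cluster}
Assume (C1)--(C3).
\begin{itemize}
\item[(a)] If $\gl^\ell/\nu_2\to\infty$, the embedding is complete. If also $\gl^2/d\to\infty$ and $\ell\ge3$, the algorithm is weakly consistent.
\item[(b)] If $\gl^\ell/\nu_K\to0$, then $\Omega_K\to0$ and the algorithm is at chance.
\end{itemize}
\end{theorem}

\begin{theorem}\label{nocap}
Assume (C1), $d\to\infty$, and $\log n/\log d=\ell+f$ with $\ell\ge2$ an integer and $f\in[\eps,1-\eps]$. Then the conclusions of Theorems \ref{main} and \ref{cluster} hold, with this $\ell$, when $D_\ell$ is replaced on $\cC$ by the uncapped distance or by the distance with any larger cap.
\end{theorem}

\noindent\textbf{Notes.} For $K=2$ the two parts of Theorem \ref{cluster} meet at $\gl^\ell\asymp d^{2\ell-2}/n$. Notes 1 and 2 are in the setting of Theorem \ref{nocap}.
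\begin{enumerate}
\item \emph{Fixed kernel.} Let $\theta=\gl/d$ be fixed. Then $\gl^\ell/\nu_j=\theta^\ell d^{\,j+(j-1)f}$. So, for $\ell\ge3$, the algorithm is
\[
\text{at chance if }\ \log^2d\le\frac{\log(1/\theta)\log n}{2K-1},\qquad
\text{consistent if }\ \log^2d\ge\frac{\log(1/\theta)\log n}{2}.
\]
This disproves the assertion in \cite{BB15} that diverging degrees suffice. For $K=2$ the outcome between these bounds depends on $f$, and alternates as $d$ grows.

\item \emph{Polynomial degree.} Let $K=2$, $d=n^\alpha$ with $\alpha<1/2$ and $1/\alpha\notin\mathbb N$, and let $\gl^2/d>1$ be fixed. The embedding is complete if $1/\alpha>3\ell/2-2$, that is, if
\[
\alpha>1/5\qquad\text{or}\qquad 1/6<\alpha<2/11 .
\]
For $2/11<\alpha<1/5$ and for $\alpha<1/6$ the algorithm is at chance, however large the constant $\gl^2/d$ is.

\item \emph{Bounded degree.} Let $p,q$ be fixed and $\ell\sim\kappa\log_dn$ with $0<\kappa<1$. The embedding is complete if $\kappa<1/(2-\log_d\gl)$. The algorithm is at chance if $\kappa>(K-1)/(K-\log_d\gl)$. Thus every $\kappa\le2/3$ gives a complete embedding throughout the Kesten--Stigum region, and for $K=2$ no $\kappa\in(2/3,1)$ does.

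\item The uninformative eigenvalues with even $j$ are negative. Ranking eigenvalues by value would therefore let $\nu_3$ play the role of $\nu_2$. This moves the thresholds but does not remove them.
\end{enumerate}

The proof has two parts.
\begin{itemize}
\item[I.] We approximate $R_t$ in operator norm by an explicit kernel in $K$ statistics of the vertices.
\item[II.] We find the leading eigenvectors of the resulting matrix, whose eigenvalues lie on many different scales.
\end{itemize}

To state the result of Part I, let a \emph{path} mean an oriented self-avoiding path in the complete graph on $[n]$. For an edge set $F$, write $A_F$, $\bar A_F$, $P_F$ for the products of the corresponding entries. Define
\[
N_t(u,v)=\sum_\gamma A_\gamma,\qquad \bar N_t(u,v)=\sum_\gamma\bar A_\gamma,
\]
where $\gamma$ runs over the paths of length $t$ from $u$ to $v$. In particular $\bar N_0=I$. Put
\[
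y_{a,k}=\bar N_a\phi_k,\qquad X_k=\sum_{a=0}^\ell\gl_k^{-a}y_{a,k},\qquad
L_t=\sum_{k=1}^K(\gl_k+\dots+\gl_k^t)\,X_k\otimes X_k .
\]

\begin{theorem}\label{structure}
Assume (C1) and (C2), and fix $J\ge1$. Uniformly in $1\le t\le\ell$,
\[
\Big\|R_t-\sum_{j=1}^J\frac{(-1)^{j+1}}{j!}L_t^{\circ j}\Big\|\le\|L_t^{\circ(J+1)}\|+O_\prec(d^{\ell/2}).
\]
If $d^\ell\le n^{1-\eps}$, then $R_t$ is within $O_\prec(d^{\ell/2})$ in operator norm of the matrix $\big(1-e^{-L_t(u,v)}\big)_{u,v}$.
\end{theorem}

\begin{corollary}\label{raman}
Let $p,q$ be fixed and satisfy (C1), and let $\ell\sim\kappa\log_dn$ with $0<\kappa<1$. If $\kappa\le2/3$, all but $K$ eigenvalues of $R_\ell$ are $O_\prec(d^{\ell/2})$. If $\kappa>2/3$, then with high probability $R_\ell$ has an eigenvalue below $-cd^{2\ell}/n$, which exceeds $d^{\ell/2}$ in size by a power of $n$.
\end{corollary}

So $2/3$ is the exact limit of the weak Ramanujan property for graph powers.

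It suffices to prove all statements along subsequences. We therefore assume that $d$ converges in $(1,\infty]$, that $d/\gl^2\to\vartheta\in[0,1)$, and that $\ell$ is constant or tends to infinity. If $\ell$ is constant then $d\ge n^c$; otherwise $d=n^{o(1)}$. In both cases $\ell=O(\log n)$ and $d\le\sqrt n$. Every bound $\prec$ below comes from a moment estimate, and so holds simultaneously for all $t\le\ell$.

\subsection{A Key Path Counting Result}

The \emph{weight} of a graph $U$ is $w(U)=n^{|V(U)|}(d/n)^{|E(U)|}$, with $w(\emptyset)=1$. Suppose a path $\gamma$ meets $U$. An \emph{ear} of $\gamma$ is a subpath of positive length that has both ends in $U$ and no other vertex or edge in $U$. If $\gamma$ has $h$ ears and $k$ edges outside $U$, then
\begin{equation}\label{ear}
w(U\cup\gamma)=w(U)\,d^kn^{-h}.
\end{equation}
If $U$ contains both ends of $\gamma$ and $|\gamma|\le\ell$, every new edge lies on an ear. In that case adding $\gamma$ does not increase the weight, and multiplies it by at most $\mu$ if $\gamma$ has a new edge.

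A \emph{system} is a tuple of paths whose union $U$ is connected. Its \emph{pattern} is its class under relabeling of the vertices, and its cycle rank is $\chi=|E(U)|-|V(U)|+1$.

\begin{lemma}\label{count}
Consider systems of a fixed number of paths, each of length at most $L=O(\log n)$.
\begin{itemize}
\item[(a)] There are at most $(L+2)^{C(\chi+1)}$ patterns of cycle rank $\chi$.
\item[(b)] The sum of $P_U$ over systems with a given pattern and first vertex is at most $2d^{|E(U)|}(K/n)^\chi=2K^\chi w(U)/n$.
\item[(c)] The sum of $P_U$ over systems with a given first vertex and $|E(U)|\le b$ is at most $(L+2)^Cd^b$.
\end{itemize}
\end{lemma}

\begin{proof}
Every leaf of $U$ is an end of a path. Suppressing the vertices of degree two that are not ends leaves a multigraph with $O(\chi+1)$ edges. Each of these is specified by two endpoints and a length. Two paths in $U$ with the same ends differ by an element of the cycle space, so each path has at most $2^\chi$ choices given its ends. This proves (a). For (b), apply the row sum bound in \eqref{Pbounds} along a spanning tree and the entry bound to the other $\chi$ edges. Summing over $\chi$ gives (c).
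\end{proof}

Fix $j$. A \emph{path matrix} of order $j$ has zero diagonal and entries
\[
Y(u,v)=\sum_{\gamma_1,\dots,\gamma_j}\ \sum_{F\subseteq E(\Gamma)}\xi(\gamma_1,\dots,\gamma_j,F)\,\bar A_FP_{\Gamma\setminus F},\qquad \Gamma=\gamma_1\cup\dots\cup\gamma_j .
\]
Here the $\gamma_i$ are paths from $u$ to $v$ of length at most $\ell$, and $\xi$ is deterministic with $|\xi|\le1$. We regard $F$ as a graph whose vertices are $u$, $v$ and the ends of its edges. A \emph{separator} is a subgraph $S\subseteq F$ that contains a vertex of every $u$--$v$ path in $F$. It may be empty if there is no such path.

\begin{lemma}\label{trace}
Let $Y$ be a path matrix.
\begin{itemize}
\item[(a)] $\max_{u,v}|Y(u,v)|\prec1$.
\item[(b)] Let $\Theta\ge1$. If $w(\Gamma)^2\le\Theta^2w(F)w(S)$ for every term with $\xi\ne0$ and every separator $S$, then $\|Y\|\prec\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
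Fix an integer $s\ge1$. Both $\E\sum_{u,v}Y(u,v)^{2s}$ and $\E\tr(YY^T)^s$ expand into products of $2s$ terms, with graphs $F_i\subseteq\Gamma_i$. Their $2sj$ paths form a system with union $U$. Let $F_*=\bigcup_iF_i$. The expectation vanishes unless every edge of $F_*$ lies in at least two of the $F_i$. In that case its absolute value is at most
\[
P_{F_*}\prod_iP_{\Gamma_i\setminus F_i}\le P_U(Kd/n)^z,\qquad
z=\sum_{e\in E(U)}\big(\one\{e\in F_*\}+\#\{i:e\in\Gamma_i\setminus F_i\}-1\big).
\]
Every summand of $z$ is nonnegative. Consider an edge whose summand is zero. If it lies in just one $\Gamma_i$, it is not in $F_i$. If it lies in several, it is in all the corresponding $F_i$. So, given the pattern and $z$, there are at most $(C\ell)^z$ choices for the $F_i$. By Lemma \ref{count}(b), each choice contributes at most $2K^{\chi+z}w_*$, where
\[
w_*=w(U)(d/n)^z\le n^{1+2sj-(\chi+z)/2}.
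\]
By Lemma \ref{count}(a), the choices with $\chi+z>8sj$ contribute $O(n)$ in total, and only $n^{o(1)}$ choices remain. Each moment is thus at most $O(n)+n^{o(1)}\max w_*$.

In (a), all paths have the same ends, so $w_*\le w(U)\le nd^\ell\le n^2$ by \eqref{ear}. Markov's inequality with large $s$ gives the claim.

In (b), $F_i$ has ends $u_i,u_{i+1}$, with $u_{2s+1}=u_1$. Every vertex and edge of $F_*$ occurs in at least two of the $F_i$. Let $S_i$ consist of the vertices and edges of $F_i$ that occur both in an earlier and in a later $F_{i'}$. An element lying in $k$ of the $F_i$ lies in $k-2$ of the $S_i$. Hence
\[
w(F_*)^2=\prod_i\frac{w(F_i)}{w(S_i)},\qquad\text{and also}\qquad w_*\le w(F_*)\prod_i\frac{w(\Gamma_i)}{w(F_i)},
\]
the latter because $|V(U)|\le|V(F_*)|+\sum_i|V(\Gamma_i)\setminus V(F_i)|$.

For $1<i<2s$, the graph $S_i$ is a separator. Indeed, on a path from $u_i$ to $u_{i+1}$ in $F_i$, take the first vertex that occurs later. Either it is $u_i$, which occurs earlier, or the edge preceding it does not occur later and so occurs earlier. Finally, replace the empty graphs $S_1,S_{2s}$ by the separator $\{u_1\}$, of weight $n$. We obtain $w_*\le n\Theta^{2s}$, and Markov's inequality applies again.
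\end{proof}

The next lemma is the main step of Part I. It says that one centered path makes a product of distinct paths negligible, however the paths overlap.

\begin{lemma}\label{mixed}
Fix $j\ge2$ and let $t\le\ell$. For $u\ne v$ let
\[
Y(u,v)=\sum\bar A_{\gamma_1}\prod_{i=2}^jA^{(i)}_{\gamma_i},\qquad A^{(i)}\in\{A,\bar A\},
\]
summed over distinct $u$--$v$ paths of length at most $t$, and let $Y(u,u)=0$. Then $\|Y\|\prec\delta d^{-\eps/2}$.
\end{lemma}

\begin{proof}
Each edge $e$ carries a factor $A_e^k\bar A_e^{k'}$ with $k+k'\ge1$. This equals $\alpha_e\bar A_e+\beta_e$ with $|\alpha_e|\le1$ and $|\beta_e|\le P_e$. Moreover $\beta_e=0$ if $e$ lies only on $\gamma_1$. So $Y$ is a path matrix in which $F$ contains all such edges. We verify the condition of Lemma \ref{trace}(b) with $\Theta^2=d^{\ell-\eps}$.

\emph{Case 1: $S\neq\emptyset$.} By \eqref{ear}, $w(\Gamma)\le w(F)$, so it suffices to show $w(\Gamma)\le d^{\ell-\eps}w(S)$. Add to $S$ a path $\gamma_i$ that meets it, and then the other paths. If $\gamma_i$ has an ear or fewer than $\ell$ new edges, the weight is multiplied by at most $d^{\ell-1}$. Otherwise $\gamma_i$ meets $S$ in a single vertex and contributes $d^\ell$. Any other path $\gamma_{i'}$ has an ear relative to $\gamma_i$, and one end of this ear is outside $S$. The edge of the ear at that end is not in $S\cup\gamma_i$. So $\gamma_{i'}$ contributes a factor of at most $\mu\le d^{-\eps}$.

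\emph{Case 2: $S=\emptyset$.} Then $\gamma_1\not\subseteq F$. Let $a$ be the number of edges of $\gamma_1$ that lie on other paths. Adding $\gamma_1$ to $F$ creates at least one ear and at most $a$ edges, so $w(\Gamma)\le w(F)d^a/n$. We claim that
\begin{equation}\label{shared}
w(\Gamma)\le d^{2\ell-a}.
\end{equation}
This gives $w(\Gamma)^2/w(F)\le\mu d^\ell$, as required.

To prove \eqref{shared}, start from $w(\gamma_1)\le nd^\ell$. If some $\gamma_i$ has two or more ears relative to $\gamma_1$, then $w(\Gamma)\le d^{2\ell}/n\le d^{2\ell-a}$. Otherwise each $\gamma_i$, $i\ge2$, consists of the first $a_i$ edges of $\gamma_1$, one ear, and the last $b_i$ edges of $\gamma_1$. Choose $i$ maximizing $a_i$ and $i'$ maximizing $b_{i'}$, so that $a\le a_i+b_{i'}$.

If $a_{i'}=a_i$, adding $\gamma_{i'}$ contributes at most $d^{\ell-a}/n$. If $a_{i'}<a_i$, the first edge of the ear of $\gamma_{i'}$ is not in $\gamma_1\cup\gamma_i$. Adding $\gamma_i$ and then $\gamma_{i'}$ therefore contributes at most $(d^{\ell-a_i}/n)(d^{\ell-b_{i'}}/n)\le d^{\ell-a}/n$. In both cases \eqref{shared} follows.
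\end{proof}

\subsection{The Neighborhood Statistics}

\begin{lemma}\label{expand}
For $1\le t\le\ell$,
\[
\E\Big\|N_t-\bar N_t-\sum_{k=1}^K\sum_{a+b<t}\gl_k^{t-a-b}\,y_{a,k}\otimes y_{b,k}\Big\|_F^2\le(t+2)^C\,\frac{d^{2t}}n .
\]
\end{lemma}

\begin{proof}
The double sum equals $\sum_{a+b<t}\bar N_aP^{t-a-b}\bar N_b$. Expand $A_\gamma=\sum_{F\subseteq\gamma}\bar A_FP_{\gamma\setminus F}$, and let $h$ be the number of maximal runs of edges in $\gamma\setminus F$. Then $F$, with the ends $u,v$ included, has $h+1$ components. The terms with $h=0$ give $\bar N_t$.

For $h\ge2$, the coefficient of $\bar A_F$ in $N_t(u,v)$ is $c_F=\sum_{\gamma\supseteq F}P_{\gamma\setminus F}$. Choosing the order and orientation of the components and the lengths of the runs, and using \eqref{Pbounds}, we get $c_F\le(Ct)^{2h}d^t/n^h$. Also $\sum_FP_Fc_F\le(t+1)^{2h}Cd^t/n$, summed over the $F$ with a given $h$. The $\bar A_F$ are orthogonal, so these terms have second moment at most $\sum_FP_Fc_F^2\le(t+2)^Cd^{2t}/n^3$ in each entry.

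For $h=1$, $F$ consists of disjoint paths $\alpha$ from $u$ and $\beta$ from $v$, of lengths $a$ and $b$. Put $i=t-a-b$. The coefficient of $\bar A_\alpha\bar A_\beta$ is the entry of $P^i$ between their far ends, less the weight of connecting walks that repeat a vertex or pass through $\alpha\cup\beta$. By \eqref{Pbounds} this weight is $O(t^2d^i/n^2)$. By orthogonality, the resulting error has second moment $O(t^4d^{2t}/n^4)$ in each entry.

It remains to bound the part of $\bar N_aP^i\bar N_b$ in which $\alpha$ and $\beta$ intersect. This includes the diagonal. Its expected squared Frobenius norm is a sum over systems of four paths that cover each edge at least twice, so that $|E(U)|\le a+b$. By Lemma \ref{count}(c) it is at most $(Cd^i/n)^2\,n(t+2)^Cd^{a+b}\le(t+2)^{C}d^{2t}/n$.
\end{proof}

Write $\hat y_{a,k}=d^{-a/2}y_{a,k}$, $W=X_1$ and $g=\sqrt d\,(W-\one)$. By the \emph{moments} of a vector $x$ we mean the averages $\ip{|x|^s}\one$.

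\begin{lemma}\label{local}
Let $a,b,i\ge0$ be fixed.
\begin{itemize}
\item[(a)] All moments of $g$ and of $\gl_kd^{-1/2}(X_k-\phi_k)$ are $O(1)$. Also $\max_u|X_k(u)|\prec1$ and $\max_{t\le\ell}\|\hat y_{t,k}\|\prec1$.
\item[(b)] $\ip{\hat y_{a,k}}{\hat y_{b,l}}\to\one\{a=b,\ k=l\}$. For $k\ge2$, both $\ip{\hat y_{a,k}}{g^i}$ and $\ip{X_k}{g^i}$ tend to zero.
\item[(c)] $\|X_k\one_{\cC^c}\|\to0$ for all $k$. The component $\cC$ contains asymptotically the same positive fraction of each block. The empirical law of $g$ on $\cC$ converges in each block, with all moments, to the same atomless law. If $d\to\infty$, this law is standard normal and $g=(\deg-d)/\sqrt d+o(1)$ in every moment.
\end{itemize}
\end{lemma}

\begin{proof}
In a nonzero term of $\E y_{a,k}(u)^{2s}$ every edge is covered at least twice. Lemma \ref{count}(c) thus gives $\E\hat y_{a,k}(u)^{2s}\le(a+2)^C$ for all $a=O(\log n)$. Now $X_k=\sum_a(\sqrt d/\gl_k)^a\hat y_{a,k}$, and the coefficients decay geometrically by (C1). Since $\sqrt d\,\eta\to0$, this proves (a). It also shows that truncating the series for $X_k$ and $g$ at a large fixed depth $L$ causes a uniformly small error in every moment.

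Let $Z$ be a fixed monomial in the $\hat y_{a,k}$. In the variance of $\ip Z\one$, two families of paths contribute only if they share an edge and together cover each edge at least twice. The covariance is then at most $2P_U$ before normalization. So the variance is $O(1/n)$ by Lemma \ref{count}(c). In the mean of $\ip Z\one$, patterns with $\chi\ge1$ contribute $O(1/n)$. In a tree pattern each edge has expectation $P_e(1+O(d/n))$, and the requirement that the vertices be distinct may be dropped at cost $O(1/n)$.

For $Z=\hat y_{a,k}\hat y_{b,l}$ the two paths must coincide, which gives the first limit in (b). If $Z$ has exactly one factor with $k\ge2$, sum over all vertices of the tree except the one carrying $\phi_k$. The result is $d^{|E(U)|}(\ip{\phi_k}\one+o(1))$, which is $o(1)$ after normalization. This gives the other limits.

If $d\to\infty$, then $|\cC|=n-o(n)$, because the graph contains a copy of $G(n,\eps d/n)$. Also $g=\hat y_{1,1}+o(1)=(\deg-d)/\sqrt d+o(1)$. The expected powers of the standardized degree converge to the normal moments. So (c) follows from the variance bound and (b).

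If $d$ is bounded, we use the following classical facts \cite{BJR,AN}. The empirical law of the unlabeled neighborhoods of the vertices of each block converges to that of a Poisson($d$) Galton--Watson tree. The ratio $|\cC|/n$ tends to the survival probability of this tree. Its generation sizes, divided by their means, converge in $L^2$ to a variable $W_\infty$. This variable is almost surely positive exactly on survival, and has no atom in $(0,\infty)$.

For fixed $L$, Lemma \ref{expand} and (b) give
\[
\gl_k^{-L}N_L\phi_k=\sum_{a\le L}\gl_k^{-a}y_{a,k}+o(1).
\]
The left side vanishes on components with at most $L$ vertices. As $L$ grows, these components cover all vertices outside $\cC$ except an arbitrarily small fraction of $[n]$. Together with (a), this gives $\|X_k\one_{\cC^c}\|\to0$. For $k=1$ the left side is asymptotically the normalized size of generation $L$. So in each block the law of $W$ on $\cC$ converges to that of $W_\infty$ given survival. The moments converge by (a).
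\end{proof}

\subsection{Proof of Theorem \ref{structure} and Corollary \ref{raman}}

Put $M_t=N_1+\dots+N_t$ and $B_\gamma=A_\gamma-\bar A_\gamma$. Let $\Lambda_t(u,v)=\sum_\gamma B_\gamma$, summed over the $u$--$v$ paths of length between $1$ and $t$. By Lemma \ref{expand}, up to $O_\prec(\sqrt\mu\,\delta)$ in Frobenius norm,
\[
L_t-\Lambda_t=\sum_k\sum_{i=1}^t\ \sum_{a,b\le\ell,\ a+b\ge i}\gl_k^{i-a-b}\,y_{a,k}\otimes y_{b,k}.
\]
Since $\gl_k\ge\sqrt d$, each term is $O_\prec(d^{i/2})$. Hence
\begin{equation}\label{frob}
\|L_t-\Lambda_t\|_F\prec\delta .
\end{equation}
In $\bar N_i$ we have $F=\Gamma$, and every separator is a nonempty forest, of weight at least $n$. So $\|\bar N_i\|\prec\delta$ by Lemma \ref{trace}, and therefore $\|M_t-L_t\|\prec\delta$.

Now fix $j\ge2$, and let $(M_t)_j$ be the entrywise falling factorial. We show in three steps that
\begin{equation}\label{factorial}
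\|(M_t)_j-L_t^{\circ j}\|\prec\delta d^{-\eps/2}.
\end{equation}

\emph{Step 1.} The entries of $(M_t)_j$ are sums of $\prod_iA_{\gamma_i}$ over distinct paths. Let $M'$ be the same sum with $\prod_iB_{\gamma_i}$. The difference is a signed sum of $2^j-1$ matrices covered by Lemma \ref{mixed}.

\emph{Step 2.} Let $\Sigma_i(u,v)=\sum_\gamma B_\gamma^i$. By Newton's identities, $M'-\Lambda_t^{\circ j}$ is an entrywise polynomial in $\Lambda_t,\Sigma_2,\dots,\Sigma_j$, and each of its monomials contains some $\Sigma_i$. Also $|\Sigma_i|\le2^i\Sigma_2$ entrywise. The coefficient of $\bar A_F$ in $B_\gamma^2$ is
\[
P_{\gamma\setminus F}\Big[1-2\prod_{e\in\gamma}(1-P_e)+\prod_{e\in F}(1-2P_e)\prod_{e\in\gamma\setminus F}(1-P_e)\Big]=P_{\gamma\setminus F}\cdot O(\ell d/n).
\]
Thus $\Lambda_t$ and $\Sigma_2/(C\ell d/n)$ are path matrices of order one. For any such matrix Lemma \ref{trace}(b) applies with $\Theta=d^\ell$, because $w(F)\ge n^2$ unless $F=\gamma$. By Lemma \ref{trace}(a), $|M'-\Lambda_t^{\circ j}|$ is dominated entrywise by $O_\prec(1)\Sigma_2$. Hence
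\[
\|M'-\Lambda_t^{\circ j}\|\prec d\mu\le\delta d^{-\eps/2},
\]
where we used $\ell\ge2$.

\emph{Step 3.} The entries of $\Lambda_t$ are $O_\prec(1)$ and those of $L_t$ are $O_\prec(\mu)$, uniformly. So \eqref{frob} gives $\|\Lambda_t^{\circ j}-L_t^{\circ j}\|_F\prec\delta$. This suffices if $\ell\to\infty$, since then $d=n^{o(1)}$.

If $\ell$ is constant, all degrees are at most $2d$ with high probability. Telescoping gives $|B_\gamma|\le\sum_{e\in\gamma}P_e\prod_{e'\in\gamma\setminus e}(A_{e'}+P_{e'})$. The entries of $\Lambda_t$ are then $O(\mu)$, and the bound improves to $\mu\delta$. This proves \eqref{factorial}.

For an integer $M\ge0$, Bonferroni's inequality states that
\[
\Big|\one\{M\ge1\}-\sum_{j=1}^J(-1)^{j+1}\binom Mj\Big|\le\binom M{J+1}.
\]
Apply it to the off-diagonal entries of $M_t$. Entrywise domination by a nonnegative matrix implies domination in operator norm, and the diagonal of $R_t$ has norm one. So \eqref{factorial} yields
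\begin{equation}\label{refined}
\Big\|R_t-M_t-\sum_{j=2}^J\frac{(-1)^{j+1}}{j!}L_t^{\circ j}\Big\|\le\|L_t^{\circ(J+1)}\|+O_\prec(\delta d^{-\eps/2}).
\end{equation}
Together with $\|M_t-L_t\|\prec\delta$, this proves the first assertion of Theorem \ref{structure}. For the second, the entries of $L_t$ are $O_\prec(n^{-\eps})$, so it suffices to take $J\ge1/\eps$.

For Corollary \ref{raman}, take $J=2$. Since $\gl^\ell=o(d^\ell)$, Lemma \ref{local}(a) gives
\[
R_\ell=L_\ell-b\,W^2\otimes W^2+o(b)+O_\prec(\delta),\qquad b\asymp d^{2\ell}/n,\quad b>0.
\]
If $\kappa\le2/3$ then $b\prec\delta$, and $L_\ell$ has rank at most $K$. If $\kappa>2/3$, test $R_\ell$ on the component of $W^2$ orthogonal to $X_1,\dots,X_K$. The norm of this component is bounded below by Lemma \ref{local}(b,c). \qed

\subsection{Perturbation Theory on Several Scales}

\begin{lemma}\label{pert}
Let $Y=Y_0+E$, with all three matrices symmetric. Suppose that $Y_0$ has rank $m$, that its nonzero eigenvalues have modulus at least $b$, and that $\|E\|\le b'=o(b)$. Let $Q$ project on the range of $Y_0$, and $Q'$ on the $m$ leading eigenvectors of $Y$. Then $\|Q-Q'\|\to0$ and
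\[
Y(I-Q')=(I-Q)E(I-Q)+o(b').
\]
\end{lemma}

\begin{proof}
By Weyl's inequality $\|Y(I-Q')\|\le b'$, so $\|Y_0(I-Q')\|\le2b'$. Hence $\|Q(I-Q')\|\le2b'/b$. The ranks are equal, so $\|Q-Q'\|\le2b'/b$. Finally, $(I-Q')Y_0(I-Q')=(I-Q')Q\,Y_0(I-Q')=o(b')$.
\end{proof}

Fix $r\ge1$ and an integer $J\ge r(1+1/\eps)$. By Lemma \ref{local}(a) and (C2),
\[
\sum_{t\le\ell}\|L_t^{\circ(J+1)}\|=O(n\mu^{J+1})=o(\nu_r).
\]
Insert Theorem \ref{structure} in \eqref{layers} and expand the entrywise powers. Each monomial $Z=X_{k_1}\cdots X_{k_j}$ with $j\le J$ contributes a term $a_Z\,HZ\otimes HZ$. Its coefficient has sign $(-1)^{j+1}$, and $|a_Z|\asymp n\prod_i(\gl_{k_i}^\ell/n)$. We group these terms as
\begin{equation}\label{split}
T=T_W+T_X+T_{\rm mix}+o(\nu_r)+O_\prec(\delta),
\end{equation}
where
\[
T_W=\sum_{j=1}^Ja_j\,HW^j\otimes HW^j,\qquad T_X=\sum_{k\ge2}s_k\,HX_k\otimes HX_k,
\]
and $T_{\rm mix}$ collects the remaining monomials. Here $|a_j|\asymp n\mu^j$. The $s_k$ are asymptotically equal and of order $\gl^\ell$, and $\|T_{\rm mix}\|=O(\mu\gl^\ell)$. If $d\to\infty$, then $|a_j|\sim n\mu^j/j!$ and $s_k\sim\gl^\ell$.

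Let $e_1,\dots,e_J$ be obtained from $Hg,\dots,Hg^J$ by Gram--Schmidt. The limit law in Lemma \ref{local}(c) is atomless, so the limiting Gram matrix is nonsingular. Thus, on $\cC$, $e_j$ is a polynomial of degree $j$ in $g$ with convergent coefficients. If $d\to\infty$, the limit is the normalized Hermite polynomial. By Lemma \ref{local}, each $e_j$ is asymptotically orthogonal to $\phi_k$ and $X_k$ for $k\ge2$.

\begin{lemma}\label{ladder}
We have $T_W=\sum_{j\le J}\nu_j'\,z_j\otimes z_j$, where $z_j=e_j+o(1)$ and $\nu_j'$ has sign $(-1)^{j+1}$ and order $\nu_j$. If $d\to\infty$, then $|\nu_j'|\sim\nu_j$.
\end{lemma}

\begin{proof}
Since $W=\one+g/\sqrt d$, we can write $HW^j=\sum_{i\le j}\rho_{ij}d^{-i/2}e_i$ with $\rho_{ij}=O(1)$. The coefficient $\rho_{jj}=\ip{Hg^j}{e_j}$ has a positive limit, equal to $\sqrt{j!}$ if $d\to\infty$. The $(i,k)$ entry of $T_W$ in the basis $(e_i)$ is
\[
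d^{-(i+k)/2}\sum_{j\ge\max(i,k)}a_j\rho_{ij}\rho_{kj}.
\]
For $i=k$ this is $a_i\rho_{ii}^2d^{-i}(1+O(\mu))$. For $i\ne k$ it is $O(\sqrt{\mu\nu_i\nu_k})$.

Divide the $(i,k)$ entry by $\sqrt{\nu_i\nu_k}$. The resulting matrix is asymptotically diagonal, with diagonal entries of order one. It factors as $B\Delta B^T$, with $\Delta$ diagonal and $B=I+o(1)$ unit lower triangular. Take $\nu_j'=\nu_j\Delta_{jj}$ and $z_j=\sum_{i\ge j}B_{ij}\sqrt{\nu_i/\nu_j}\,e_i$.
\end{proof}

\begin{lemma}\label{signal}
Under (C1)--(C3),
\[
T=T_W+\beta\sum_{k=2}^Kx_k\otimes x_k+E+o(\gl^\ell+\nu_r),
\]
where $\beta>0$ has order $\gl^\ell$. The $x_k$ are asymptotically orthonormal, asymptotically orthogonal to the $e_j$, and satisfy $\ip{x_k}{\phi_l}\to\sqrt{1-\vartheta}\,\one\{k=l\}$. The symmetric matrix $E$ satisfies $\|Ex_k\|=o(\gl^\ell)$, $\|E\|=O(\delta)$ and, with high probability, $\|E\|\le(1-c)\beta$.
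\end{lemma}

\begin{proof}
Suppose $\ell\to\infty$. By (C3), either $\gl^\ell\ge\delta n^{\eps^2}$ or $\nu_r=n^{1-o(1)}$. So the last term of \eqref{split} is $o(\gl^\ell+\nu_r)$. By Lemma \ref{local}, $HX_k=X_k+o(1)$ and $\|X_k\|^2\to\sum_{a\ge0}\vartheta^a$ for $k\ge2$. Take $x_k=\sqrt{1-\vartheta}\,HX_k$ and $E=0$.

Now let $\ell$ be constant. Then $d\ge n^c$, so with high probability the graph is connected and all degrees are $d(1+o(1))$. Here we use \eqref{refined}, whose last term is $o(\delta)$, and we must locate the edge of the noise.

\emph{Step 1: Chebyshev polynomials.} In a graph with independent edges and largest expected degree $d_*\gg\log n$, one has $\|A-\E A\|\le(2+o(1))\sqrt{d_*}$ \cite{LHY,BBK}. Thus $\|\bar A\|\le(2+o(1))\sqrt d$. Define polynomials $Q_a$ by $\sum_aQ_a(x)z^a=(1-zx+dz^2)^{-1}$. We claim that for every fixed $a$,
\begin{equation}\label{cheb}
\bar N_a=Q_a(\bar A)+o(d^{a/2}).
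\end{equation}
Let $a\ge1$. In $(\bar A\bar N_a)(u,v)$, distinguish whether $u$ is absent from the path of length $a$, is its second vertex, or occurs later. This gives
\[
\bar A\bar N_a=\bar N_{a+1}+\operatorname{diag}\Big(\sum_x\bar A_{ux}^2\Big)\bar N_{a-1}+Y .
\]
The entries of $Y$ are signed sums of products of $\bar A$ along walks of length $a+1$, each of which contains a cycle or crosses some edge three times.

A nonzero term of $\E\tr(YY^T)^s$ consists of $2s$ such walks that together cross every edge at least twice. Choose a spanning tree of their union and mark two crossings of each tree edge. Each walk has an unmarked step, so the tree has at most $sa$ edges. The trace moment is therefore $O(nd^{sa})$, and $\|Y\|\prec d^{a/2}$. The diagonal matrix above is $dI+o(d)$. Now \eqref{cheb} follows by induction from $Q_{a+1}=xQ_a-dQ_{a-1}$.

\emph{Step 2: the linear term.} The nonlinear terms of \eqref{refined} belong to $T_W$ and $T_{\rm mix}$. So, up to $o(\gl^\ell+\nu_r)$, the matrix $T-T_W$ is a combination of the matrices $H(N_t-\gl_1^tW\otimes W)H$, $t\le\ell$. The coefficients are bounded, and that of $t=\ell$ is one. By Lemma \ref{expand}, \eqref{cheb} and $\|y_{a,k}\|=O(d^{a/2})$, the terms with $t<\ell$ are $o(\gl^\ell)$, and
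\[
T-T_W=HE_0H+o(\gl^\ell+\nu_r),
\]
\[
E_0=\bar N_\ell-\sum_{a+b=\ell}y_{a,1}\otimes y_{b,1}+\sum_{k\ge2}\sum_{a+b<\ell}\gl_k^{\ell-a-b}\,y_{a,k}\otimes y_{b,k}.
\]
Put $H_1=I-\phi_1\otimes\phi_1=H+o(1)$, $P'=\sum_{k\ge2}\gl_k\phi_k\otimes\phi_k$ and $\hat A=H_1\bar AH_1+P'$. Consider the formal power series $G=(I-z\bar A+dz^2I)^{-1}$ and $G_1=G-G\phi_1\otimes G\phi_1/\ip{\phi_1}{G\phi_1}$. The Schur complement formula and the resolvent expansion give
\[
\sum_az^aQ_a(\hat A)H_1=\sum_{i\ge0}z^iG_1(P'G_1)^i .
\]
In all these series the coefficient of $z^a$ is $O(\gl^a)$. We compute modulo errors $o(\gl^a)$ in that coefficient. By \eqref{cheb} and Lemma \ref{local}(b), $\ip{\phi_k}{G\phi_l}$ may be replaced by $\one\{k=l\}$. The right side becomes
\[
G-G\phi_1\otimes G\phi_1+\sum_{k\ge2}\sum_{i\ge1}(z\gl_k)^i\,G\phi_k\otimes G\phi_k .
\]
Comparing coefficients of $z^\ell$ shows that $HE_0H=Q_\ell(\hat A)H_1+o(\gl^\ell)$.

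\emph{Step 3: outliers.} Since $P'$ has rank $K-1$, all but $K-1$ eigenvalues of $\hat A$ have modulus at most $(2+o(1))\sqrt d$. Let
\[
x_k=\sqrt{1-\vartheta}\sum_{a\le L}\gl^{-a}y_{a,k},
\]
where $L\to\infty$ slowly enough. The required inner products follow from Lemma \ref{local}(b). Step 1 gives $\bar Ay_{a,k}=y_{a+1,k}+dy_{a-1,k}+o(d^{(a+1)/2})$, with $y_{-1,k}=0$. Summing over $a$, we get $\hat Ax_k=(\gl+d/\gl)x_k+o(\gl)$. By (C1), $\gl+d/\gl\ge2\sqrt d+c\gl$. So the $x_k$ asymptotically span the eigenspace of the $K-1$ outliers.

On $[-2\sqrt d,2\sqrt d]$ we have $|Q_\ell|\le(\ell+1)\delta$, whereas
\[
\beta:=Q_\ell(\gl+d/\gl)=\delta\sum_{i=0}^\ell(\gl/\sqrt d)^{\ell-2i}\ge(1+c)(\ell+1)\delta .
\]
Let $E$ be $Q_\ell(\hat A)H_1$ with the outliers removed.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $r=m+1$. For $j\le m$, Lemmas \ref{ladder} and \ref{signal} give $T=\sum_{i\le j}\nu_i'z_i\otimes z_i+o(\nu_j)$. Apply Lemma \ref{pert} with $Y_0=\sum_{i<j}\nu_i'z_i\otimes z_i$. The $j$th eigenvalue is $\nu_j'(1+o(1))$, and
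\begin{equation}\label{vectors}
\psi_j=\pm e_j+o(1)\qquad(j\le m).
\end{equation}
This proves (a).

Suppose $\nu_{m+1}=O(\gl^\ell)$, and apply Lemma \ref{pert} with $Y_0=\sum_{i\le m}\nu_i'z_i\otimes z_i$. After its $m$ leading eigenvalues are removed, $T$ becomes
\begin{equation}\label{rest}
\beta\sum_{k\ge2}x_k\otimes x_k+\Big[(I-Q)E(I-Q)+\nu_{m+1}'z_{m+1}\otimes z_{m+1}\Big]+o(\gl^\ell).
\end{equation}
The bracket maps each $x_k$ to a vector of norm $o(\gl^\ell)$. Under (b), its norm is at most $(1-c)\beta$. So the next $K-1$ eigenvectors asymptotically span the same space as the $x_k$. Every unit vector $x$ in that space has $\|\Pi x\|^2\to1-\vartheta$, which proves (b).

Under (c), the bracket has at most one eigenvalue of modulus above $(1-c)\beta$, by interlacing. So the span of the next $K$ eigenvectors asymptotically contains the $x_k$. \qed

\subsection{Proof of Theorem \ref{cluster}}

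(a) We may assume that $\nu_1/\gl^\ell$ converges in $[0,\infty]$. Completeness follows from Theorem \ref{main}(b) with $m=1$ if the limit is infinite, and from Theorem \ref{main}(c) with $m=0$ otherwise.

Now let $\gl^2/d\to\infty$ and $\ell\ge3$. Then $d\to\infty$, $\vartheta=0$ and $x_k=\phi_k+o(1)$. We claim that $\psi_1,\dots,\psi_K$ asymptotically span the same space as $g,\phi_2,\dots,\phi_K$. If $\nu_1/\gl^\ell$ has a positive or infinite limit, this follows from \eqref{vectors} and \eqref{rest}, because $\|E\|=o(\gl^\ell)$.

Suppose instead that $\nu_1=o(\gl^\ell)$. Since $\ell\ge3$, we have $\nu_1\ge\delta n^{\eps/6}$, so the errors in \eqref{split} are $o(\nu_1)$. Let $V$ be the span of $HX_2,\dots,HX_K$. For a monomial $Z$ of $T_{\rm mix}$, let $\zeta_Z$ be the distance from $HZ$ to $V$. Lemma \ref{local}(a) gives the following bounds.
\begin{itemize}
\item If $Z=W^iX_k$, then $\zeta_Z=O(d^{-1/2})$ and $a_Z=O(\mu\gl^\ell)$.
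\item Otherwise $Z$ has at least two factors with $k\ge2$, so $a_Z=O(\gl^{2\ell}/n)$. It is within $O(\sqrt d/\gl)$ of a block-constant vector, so $\zeta_Z=O(\sqrt d/\gl)$.
\end{itemize}
In both cases $a_Z=O(\mu\gl^\ell)$ and $a_Z\zeta_Z^2=O(\mu\nu_1)$. The blocks of $T$ relative to $V\oplus V^\perp$ are therefore
\[
T_{11}=\gl^\ell(I+o(1)),\qquad T_{12}=o\big(\sqrt{\gl^\ell\nu_1}\big),\qquad T_{22}=\nu_1e_1\otimes e_1+o(\nu_1).
\]
The Schur complement $T_{22}-T_{21}T_{11}^{-1}T_{12}$ is thus $\nu_1e_1\otimes e_1+o(\nu_1)$. Subtracting it from $T$ leaves a matrix of rank $K-1$, with nonzero eigenvalues asymptotic to $\gl^\ell$ and range close to $V$. Lemma \ref{pert} proves the claim.

For a partition of $\cC$ into $K$ clusters, let $Q$ project on the centered cluster-constant vectors. Its rank is at most $K-1$, and $K$-means maximizes $\sum_{j\le K}\|Q\psi_j\|^2$. The true partition attains $K-1-o(1)$. So the optimal $Q$ has rank $K-1$, and every unit vector in its range is within $o(1)$ of a vector $bg+\sum_{k\ge2}b_k\phi_k$.

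A vector in the range of $Q$ takes at most $K$ values on $\cC$, whereas $g$ is asymptotically normal in each block. This forces $b\to0$. Hence $\|Q-\Pi\|\to0$, so each block indicator is within $o(1)$ of a cluster-constant vector. The two partitions therefore agree outside $o(n)$ vertices.

(b) Apply Theorem \ref{main}(a) with $m=K$. By \eqref{vectors} and Lemma \ref{local}(c), after fixing signs, the embedded points have the same limiting empirical law in every block. This law is the image of an atomless law under polynomials of degrees $1,\dots,K$, so it gives zero mass to every hyperplane. By compactness, the convergence is then uniform over intersections of at most $K$ half-spaces, and over hyperplanes. The $K$-means clusters are Voronoi cells up to their boundaries. Each of them therefore contains equally many vertices of each block, up to $o(n)$. \qed

\subsection{Proof of Theorem \ref{nocap}}

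Here $\mu=d^{-f}$, so (C2) holds. Condition (C3) holds along our subsequences, because $\ell\to\infty$ implies $d^\ell=n^{1-o(1)}$. Also $\nu_r\ge nd^{-2r}$. The preceding proofs are unaffected by a perturbation of $T$ that is $o(\nu_r)$ for every fixed $r$.

Raising the cap changes an entry of $D_\ell^{\circ2}/(2\ell+1)$ by at most $2(D-\ell-1)_+^2$. Bounding the operator norm by the Frobenius norm, we see that it suffices to prove
\begin{equation}\label{tail}
\E\big[(D(u,v)-\ell-1)_+^4;\ D(u,v)<\infty\big]=O(d^{-C})\quad\text{for every }C,
\end{equation}
uniformly in $u\ne v$.

Let $1\le k\le\log^2n$. Delete at most $2k$ vertices, and let $V_1,V_2$ be disjoint sets of $k$ remaining vertices. Count the paths of length $\ell+1$ in the graph from $V_1$ to $V_2$ whose interior avoids $V_1\cup V_2$. By \eqref{Pbounds} and $q\ge\eps d$, the mean count $M$ satisfies $M\ge ck^2d^{\ell+1}/n\ge ck^2d^\eps$.

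Given that one such path $\gamma$ is present, we bound the expected number of others that share an edge with it. Classify them by the number $h$ of maximal runs of edges outside $\gamma$.
\begin{itemize}
\item If $h=1$, the path shares $a$ initial and $b$ final edges with $\gamma$, where $a+b\ge1$. These paths contribute at most $Ck\sum_{a+b\ge1}d^{\ell+1-a-b}/n\le Ck$.
\item If $h\ge2$, choosing the ends and lengths of the runs gives at most $(C(k+\ell))^{3h}d^\ell/n^h$. These bounds sum to $o(1)$.
\end{itemize}
Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs of paths that share an edge, equal pairs included. We have shown $\bar\Delta\le CkM$. Janson's inequality \cite{JLR} bounds the probability that there is no path by $\exp(-M^2/2\bar\Delta)\le e^{-ckd^\eps}$. With $k=1$ this gives $\Pr(D(u,v)>\ell+1)\le e^{-cd^\eps}$.

For general $k$, run a breadth-first search from $u$ until $k$ vertices have had all their edges revealed, and then do the same from $v$. On the event $2k<D(u,v)<\infty$, both searches can be completed and they are disjoint. While a search has found fewer than $2k$ vertices, each step tests at least $n/2$ fresh pairs leading to vertices it has not found. So the probability that a completed search finds fewer than $2k$ vertices is at most
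\[
\Pr\big(\mathrm{Bin}(k\lfloor n/2\rfloor,\eps d/n)<2k\big)\le e^{-ckd}.
\]
Otherwise each search leaves at least $k$ unprocessed vertices within distance $k$ of its root. No pair of unprocessed vertices has been tested, so the previous estimate applies to these two sets. We obtain
\[
\Pr\big(\ell+1+2k<D(u,v)<\infty\big)\le3e^{-ckd^\eps},\qquad 1\le k\le\log^2n .
\]
Finite distances are less than $n$, so \eqref{tail} follows. \qed

\section{Conclusion}

Whether two vertices are within a given distance is a nonlinear function of the number of paths between them. The linear part of this function carries the blocks down to the Kesten--Stigum threshold. The nonlinear part turns fluctuations of neighborhood size into a sequence of uninformative eigenvalues $\nu_j$. For two blocks, the geodesic embedding is informative when $\gl^\ell\gg d^{2\ell-2}/n$ and uninformative when $\gl^\ell\ll d^{2\ell-2}/n$.

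We have not treated uncapped distances when $d$ is bounded or when $\log n/\log d$ approaches an integer, nor capped distances outside (C2) and (C3). When $\gl^2/d$ is bounded, our positive results concern the overlap of the embedding, and we have not determined the accuracy of the $K$-means step.

\begin{thebibliography}{99}
\small
\bibitem{ABRS} Abbe, E., Boix-Adser\`a, E., Ralli, P., Sandon, C.: Graph powering and spectral robustness. SIAM J. Math. Data Sci. 2 (2020). arXiv:1809.04818
\bibitem{AMP} Ahn, K., Medarametla, D., Potechin, A.: Graph matrices: norm bounds and applications. arXiv:1604.03423
\bibitem{AN} Athreya, K.B., Ney, P.E.: Branching Processes, Chapter I. Springer (1972)
\bibitem{BBK} Benaych-Georges, F., Bordenave, C., Knowles, A.: Spectral radii of sparse random matrices. Ann. Inst. H. Poincar\'e Probab. Statist. 56 (2020)
\bibitem{BGN} Benaych-Georges, F., Nadakuditi, R.R.: The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math. 227 (2011)
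\bibitem{BB14} Bhattacharyya, S., Bickel, P.J.: Community detection in networks using graph distance. arXiv:1401.3915 (2014)
\bibitem{BB15} Bhattacharyya, S., Bickel, P.J.: Spectral clustering and block models: a review and a new algorithm. arXiv:1508.01819 (2015)
\bibitem{BJR} Bollob\'as, B., Janson, S., Riordan, O.: The phase transition in inhomogeneous random graphs. Random Structures Algorithms 31 (2007)
\bibitem{BLM} Bordenave, C., Lelarge, M., Massouli\'e, L.: Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. FOCS (2015)
\bibitem{Dec} Decelle, A., Krzakala, F., Moore, C., Zdeborov\'a, L.: Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E 84 (2011)
\bibitem{DGH} Diaconis, P., Goel, S., Holmes, S.: Horseshoes in multidimensional scaling and local kernel methods. Ann. Appl. Stat. 2 (2008)
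\bibitem{EHH} van den Esker, H., van der Hofstad, R., Hooghiemstra, G.: Universality for the distance in finite variance random graphs. J. Stat. Phys. 133 (2008)
\bibitem{Fie} Fiedler, M.: Algebraic connectivity of graphs. Czechoslovak Math. J. 23 (1973)
\bibitem{JLR} Janson, S., \L uczak, T., Ruci\'nski, A.: Random Graphs, Section 2.2. Wiley (2000)
\bibitem{JPRTX} Jones, C., Potechin, A., Rajendran, G., Tulsiani, M., Xu, J.: Sum-of-squares lower bounds for sparse independent set. FOCS (2021). arXiv:2111.09250
\bibitem{LHY} Lata\l a, R., van Handel, R., Youssef, P.: The dimension-free structure of nonhomogeneous random matrices. Invent. Math. 214 (2018)
\bibitem{LR} Lei, J., Rinaldo, A.: Consistency of spectral clustering in stochastic block models. Ann. Statist. 43 (2015)
\bibitem{Mas} Massouli\'e, L.: Community detection thresholds and the weak Ramanujan property. STOC (2014)
\bibitem{MNS1} Mossel, E., Neeman, J., Sly, A.: Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields 162 (2015)
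\bibitem{MNS2} Mossel, E., Neeman, J., Sly, A.: A proof of the block model threshold conjecture. Combinatorica 38 (2018)
\bibitem{Rei} Reittu, H., Leskel\"a, L., R\"aty, T., Fiorucci, M.: Analysis of large sparse graphs using regular decomposition of graph distance matrices. arXiv:1811.10470 (2018)
\bibitem{RCY} Rohe, K., Chatterjee, S., Yu, B.: Spectral clustering and the high-dimensional stochastic blockmodel. Ann. Statist. 39 (2011)
\bibitem{Sod} Sodin, S.: Random matrices, nonbacktracking walks, and orthogonal polynomials. J. Math. Phys. 48 (2007)
\bibitem{SM} Stephan, L., Massouli\'e, L.: Robustness of spectral methods for community detection. COLT (2019). arXiv:1811.05808
\end{thebibliography}

\end{document}
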